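\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newtheorem*{Ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}

\title{\bf A Necessary and Sufficient Monotonicity Condition for Graphon-Uniform Well-Posedness of FBSDEs, with Applications to Leader-Follower Graphon Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear graphon-aggregated forward-backward stochastic differential equations with follower-dependent coefficients and no common noise. A graphon is any bounded symmetric nonnegative kernel, and the equation of an isolated follower is assumed well posed. We prove that the system is well posed on all graphons of operator norm at most $\rho$, with one Lipschitz estimate, if and only if the response of a single follower satisfies a monotonicity inequality expressed by a skew-symmetric convex-concave function. For completely positive graphons, skew-symmetry is replaced by a sign condition on the diagonal. For linear-quadratic followers of finitely many types, this condition also gives the exact threshold for uniqueness: above it, unique solvability fails on a possibly singular network of constant degree, and on a step graphon if the coupling is terminal. For terminal coupling in $\R^k$, quadratic conditions underestimate the threshold by a factor of at most $\sqrt{2k}$, and sometimes by at least $\sqrt k$. Finally, we add a leader to the linear-quadratic game, with a drift that does not depend on the followers. Below the threshold the Stackelberg-Nash equilibrium is unique, and we obtain exact dual formulas for the leader's best and worst costs over all graphons of a given constant degree.
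\end{abstract}

\section{Introduction}

{\it Mean-field games} go back to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HCM}. They describe large populations in which everybody reacts to the same average. In a {\it graphon game}, each player reacts to an individual average, weighted by a kernel. Such games were developed by Parise and Ozdaglar \cite{PO23}, Caines and Huang \cite{CH} and Aurell et al.\ \cite{ACL}.

Stochastic {\it linear-quadratic} (LQ) Stackelberg games were treated by Yong \cite{Y02} for one follower, and by Moon and Ba\c{s}ar \cite{MB} for a large population. Chen and Shi \cite{CS1} placed the followers on a graphon. They reduced the followers' problem to a {\it graphon-aggregated forward-backward stochastic differential equation} (FBSDE), and solved it under a monotonicity assumption by the continuation method of \cite{HP,Y97,PW}. For the leader's problem they assumed constant degree. Since their followers share the same coefficients, the leader then sees the graphon only through its degree. Among their directions for further work are follower-dependent coefficients and monotonicity conditions for more general graphon-aggregated FBSDEs.

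Several sufficient conditions are now available. Contraction and monotonicity conditions appear in \cite{PO19,PO23} for static games, and in \cite{BWZ,ChH,WX} for dynamic ones. The sequel \cite{CS2} allows follower-dependent coefficients and indefinite weights. The preprint \cite{FC} treats fully coupled equations with common noise under domination-monotonicity conditions. For identical linear followers, an exact criterion comes from diagonalizing the graphon. This is unavailable for heterogeneous or nonlinear followers, and we know of no converse to the sufficient conditions in that case.

We ask which property of the followers is {\it equivalent} to well-posedness on every graphon of a given norm. Let $\Phi_\theta(\zeta)$ be the mean path of a follower of type $\theta$ who faces the aggregate path $\zeta$. The coupled system amounts to
\begin{equation}\label{intro1}
\zeta^u=\xi^u+\int_I G(u,v)\Phi_{\tau(v)}(\zeta^v)\lambda(\dd v),\qquad u\in I=[0,1],
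\end{equation}
where $\tau(v)$ is the type of follower $v$ and $\xi$ is an external input. The answer is that there must be one function $H(x,y)$, convex in $x$, concave in $y$, homogeneous of degree two and bounded on bounded sets, such that $H(x,y)=-H(y,x)$ and
\begin{equation}\label{intro2}
H\big(\zeta-\zeta',\ \rho\,\Phi_\theta(\zeta)-\rho\,\Phi_\theta(\zeta')\big)\ge|\zeta-\zeta'|^2\quad\text{for all }\theta,\zeta,\zeta'.
\end{equation}
This inequality involves one follower and no network. Our results are as follows.

(1) Suppose that the equation of an isolated follower is well posed. Then (\ref{intro2}) is necessary and sufficient for well-posedness, with a common Lipschitz constant, on all bounded symmetric nonnegative kernels of operator norm at most $\rho$ (Theorem \ref{main}). For completely positive kernels the same holds with skew-symmetry weakened to $H(x,x)\le0$. There the choice $H(x,y)=\langle x,x-y\rangle$ gives $\langle\zeta-\zeta',\Phi_\theta(\zeta)-\Phi_\theta(\zeta')\rangle\le0$, the inequality behind the Lasry-Lions uniqueness argument.

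(2) Condition (\ref{intro2}) holds exactly for $\rho$ below a threshold $\rho^*$. For LQ followers of finitely many types, $\rho^*$ is also the threshold for mere uniqueness. For every $c>\rho^*$, unique solvability fails on a possibly singular network of constant degree $c$. If the coupling is terminal, it fails on a step graphon (Theorem \ref{uniq}).

(3) For terminal coupling in $\R^k$, restricting $H$ to quadratic forms loses a factor of at most $\sqrt{2k}$, and can lose $\sqrt k$ (Theorem \ref{quad}). In Example \ref{cycle} the threshold is $2$, while quadratic conditions cannot pass $\sqrt2$ and contraction of the responses cannot pass $1$.

(4) Consider the LQ game with finitely many types, and with a leader whose drift does not depend on the followers. Below $\rho^*$ it has a unique Stackelberg-Nash equilibrium. The leader's best and worst costs over all graphons of constant degree $c<\rho^*$ are given by a dual problem for a single follower (Theorems \ref{design} and \ref{SN}).

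The proofs rest on a duality theorem for reversible Markov chains (Theorem \ref{dual}), modelled on Strassen's theorem \cite{St}. Skew-symmetric saddle functions were used by Krauss \cite{Kr} to represent monotone operators. Ghoussoub and Moameni \cite{GM} put them in duality with symmetric transport plans, and our convex-concave regularization is in their spirit. Duality with reversible chains also underlies Ball's extension theorem \cite{Ba}. Results (1)--(3) are undirected counterparts of three facts about the joint spectral radius: the Rota-Strang formula \cite{RS}, the Berger-Wang theorem \cite{BW}, and the accuracy of ellipsoidal norms \cite{BNT}. Quadratic choices of $H$ are the $(D,G)$-scalings of robust control, whose necessity for time-varying self-adjoint perturbations is due to Meinsma et al.\ \cite{MIF}. It is the nonnegativity of the kernel that brings in nonquadratic $H$.

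Section 2 proves the duality theorem, and Section 3 formulates the problem. Section 4 solves the game, using the results on FBSDEs proved independently in Section 5. Section 6 concludes.

\section{Preliminaries}

\subsection{Graphon theory}

Let $\lambda$ be Lebesgue measure on $I=[0,1]$. A {\it graphon} is a bounded symmetric measurable function $G:I^2\to[0,\infty)$. Thus it is a $[0,1]$-valued graphon, as in \cite{CS1}, multiplied by a coupling strength. For a separable Hilbert space $E$, it acts on $L^2(I;E)$ by $(Gy)^u=\int_IG(u,v)y^v\lambda(\dd v)$. The operator norm $\|G\|$ does not depend on $E\ne\{0\}$.

\begin{dfn}
Let $\rho,c>0$.

(1) $\mathcal G_\rho$ is the set of graphons with $\|G\|\le\rho$.

(2) $\mathcal G^+_\rho$ consists of those $G\in\mathcal G_\rho$ that are {\it completely positive}, that is,
\[
G(u,v)=\int_IB(u,w)B(v,w)\lambda(\dd w)
\]
with $B$ bounded and nonnegative. Here the followers meet in overlapping groups labelled by $w$.

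(3) $\mathcal R_c\subset\mathcal G_c$ is the set of graphons with $\int_IG(u,v)\lambda(\dd v)=c$ for a.e.\ $u$. This is Assumption (A4) of \cite{CS1}.

(4) A {\it regular network of degree $c$} is a symmetric measure $\Gamma(\dd u,\dd v)=\lambda(\dd u)\Gamma(u,\dd v)$ on $I^2$ with marginals $c\lambda$. It acts by $(\Gamma y)^u=\int y^v\,\Gamma(u,\dd v)$.
\end{dfn}

Regular networks may be singular, and are examples of the graphops of \cite{BS}. Those with a bounded density form $\mathcal R_c$.

We also need finite versions. Let $\mathcal A_\rho$ be the set of symmetric matrices, of any size, with nonnegative entries and spectral norm at most $\rho$. Let $\mathcal A_\rho^+$ be the subset of matrices $BB^\top$ where $B$ has nonnegative entries. We write $|A|$ for the entrywise absolute value, $\|A\|_F$ for the Frobenius norm, and $\|z\|^2=\sum_i|z_i|^2$ for $z\in E^N$.

A {\it finite network} is a symmetric matrix $(w_{ij})$ with nonnegative entries, total sum one, and positive row sums $\pi_i$. We put $P_{ij}=w_{ij}/\pi_i$ and $\|z\|_\pi^2=\sum_i\pi_i|z_i|^2$. Then $P$ is a contraction for $\|\cdot\|_\pi$, and $(w_{ij}/\sqrt{\pi_i\pi_j})\in\mathcal A_1$. The next lemma, a Doob transform on a double cover, goes in the other direction.

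\begin{lemma}\label{gauge}
Let $A$ be a real symmetric $N\times N$ matrix, and let $h\in(0,\infty)^N$ satisfy $|A|h\le ch$. There is a finite network on $\{1,\dots,N\}\times\{\pm1\}$ for which the map $(Jz)_{(i,s)}=sz_i/h_i$ satisfies
\[
cPJz=JAz,\qquad\|Jz\|_\pi=\|z\|/\|h\|.
\]
\end{lemma}

\begin{proof}
Take
\[
w_{(i,s),(j,s')}=\frac{h_ih_j(ss'A_{ij})^++\frac12\delta_{ij}h_i(ch-|A|h)_i}{2c\|h\|^2}.
\]
The row sums are $h_i^2/(2\|h\|^2)$, which gives the second identity. The first follows from $\sum_{s'}s'(ss'a)^+=sa$ and $\sum_{s'}s'=0$.
\end{proof}

\subsection{Saddle functions and duality}

\begin{dfn}
A {\it saddle function} on a real vector space $E$ is a map $H:E\times E\to\R$ that is convex in the first variable and concave in the second. It is {\it skew} if $H(x,y)=-H(y,x)$.

On a Hilbert space, $H$ has {\it quadratic growth} if $|H(x,y)|\le C(1+|x|^2+|y|^2)$. It is {\it homogeneous} if $|H(x,y)|\le C(|x|^2+|y|^2)$ and $H(tx,ty)=t^2H(x,y)$ for all $t\in\R$.
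\end{dfn}

A saddle function of quadratic growth is locally Lipschitz. If $H$ is homogeneous, then
\begin{equation}\label{lip}
H(0,y)\le0,\qquad|H(x,y)-H(x',y)|\le7C\big(|x|+|x'|+|y|\big)|x-x'|.
\end{equation}
The first inequality holds because $H(0,\cdot)$ is concave, even, and zero at the origin. For the second, let $r=|x|+|x'|+|y|$. By convexity, the slope of $H(\cdot,y)$ from $x'$ to $x$ is at most its slope from $x$ to $x+r(x-x')/|x-x'|$, and the latter is at most $7Cr$.

\begin{lemma}\label{jensen}
Let $H$ be a saddle function of quadratic growth on a separable Hilbert space $E$, and let $y\in L^2(I;E)$. Then $\int_IH((Gy)^u,y^u)\lambda(\dd u)\le0$ in each of the following cases:

(1) $H$ is skew, and $G$ is a regular network of degree one;

(2) $H$ is homogeneous and skew, and $G\in\mathcal G_1$;

(3) $H$ is homogeneous, $H(x,x)\le0$ for all $x$, and $G\in\mathcal G_1^+$.
\end{lemma}

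\begin{proof}
In case (1), Jensen's inequality bounds the integral by $\iint H(y^v,y^u)G(\dd u,\dd v)$. This vanishes by symmetry.

For (2) and (3), fix $s\in(0,1)$ and put $h=\sum_{j\ge0}(sG)^j1$ and $x=y/h$. Since $h=1+sGh$, the function $h$ is bounded, $h\ge1$, and $sGh\le h$. For each $u$, the measure $sG(u,v)(h^v/h^u)\lambda(\dd v)$ has mass at most one. We apply Jensen's inequality, placing the missing mass at $0\in E$. Homogeneity and $H(0,\cdot)\le0$ give
\[
H(s(Gy)^u,y^u)\le s\int_IG(u,v)h^uh^vH(x^v,x^u)\lambda(\dd v).
\]
In case (2), the right side integrates to zero.

In case (3), put $k^w=\int B(v,w)h^v\lambda(\dd v)$ and $\bar x^w=(k^w)^{-1}\int B(v,w)h^vx^v\lambda(\dd v)$, with $\bar x^w=0$ if $k^w=0$. Then $(Gy)^u=\int B(u,w)k^w\bar x^w\lambda(\dd w)$. Using convexity as above, and then concavity, we get
\begin{align*}
\int_IH(s(Gy)^u,y^u)\lambda(\dd u)&\le s\iint B(u,w)h^uk^wH(\bar x^w,x^u)\lambda(\dd u)\lambda(\dd w)\\
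&\le s\int_I(k^w)^2H(\bar x^w,\bar x^w)\lambda(\dd w)\le0.
\end{align*}
In both cases we conclude by letting $s\uparrow1$.
\end{proof}

The following theorem says that every inequality valid on all finite networks follows from the Jensen argument of case (1).

\begin{thm}\label{dual}
Let $E$ be a real vector space, and let $f:E\times E\to\R$ be any function. The following are equivalent:

(1) $\sum_i\pi_if((Py)_i,y_i)\le0$ for every finite network and all $y_i\in E$;

(2) there is a skew saddle function $H\ge f$.

\noindent Every such $H$ satisfies $f(x,y)\le H(x,y)\le-f(y,x)$.
\end{thm}

\begin{proof}
The last assertion follows from skew-symmetry, and Jensen's inequality shows that (2) implies (1). Assume (1).

{\it Step 1.} We construct linear functionals $p_\omega$ on $E$, indexed by $\omega=(x,y)\in E\times E$, such that
\begin{equation}\label{pair}
f(\omega)+f(\omega')+p_\omega(y'-x)+p_{\omega'}(y-x')\le0\quad\text{for all }\omega=(x,y),\ \omega'=(x',y').
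\end{equation}
First restrict $\omega,\omega'$ to a finite set $\{(x_i,y_i)\}$. Working on the span of its entries, we obtain a finite system of linear inequalities. Suppose that it has no solution. By Farkas' lemma there are $w_{ij}\ge0$, which we may symmetrize, such that
\[
\sum_jw_{ij}(y_j-x_i)=0\ \text{ for every }i,\qquad\sum_{i,j}w_{ij}f(x_i,y_i)>0.
\]
After deleting zero rows and columns and normalizing, $w$ is a finite network with $Py=x$. This contradicts (1).

We pass to the full system by compactness. For $\omega'=(y,x+e)$, inequality (\ref{pair}) reads $p_\omega(e)\le-f(\omega)-f(y,x+e)$. Hence its validity for the two points $\omega'=(y,x\pm e)$ implies
\[
|p_\omega(e)|\le r(\omega,e):=|f(\omega)|+|f(y,x+e)|+|f(y,x-e)|.
\]
Regard the numbers $p_\omega(e)$ as coordinates of the compact space $\prod_{\omega,e}[-r(\omega,e),r(\omega,e)]$. Linearity and (\ref{pair}) are closed conditions, each involving finitely many coordinates. Given finitely many of these conditions, solve the finite problem on the set of all points $\omega$ and $(y,x\pm e)$ for which the coordinate $(\omega,e)$ occurs. Keep the coordinates that occur, and set the others to zero. This is a point of the product satisfying the given conditions. The finite intersection property yields (\ref{pair}).

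{\it Step 2.} Define
\[
H_0(x,y)=\sup_{a\in E}\big\{f(a,y)+p_{(a,y)}(x-a)\big\}.
\]
Then $H_0$ is convex in $x$ and $H_0\ge f$. By (\ref{pair}), $H_0(x,y)+H_0(y,x)\le0$. In particular, $H_0$ is finite.

{\it Step 3.} Let $H_1(x,y)$ be the supremum of $\sum_i\alpha_iH_0(x,y_i)$ over all finite convex combinations $y=\sum_i\alpha_iy_i$. It is convex in $x$, concave in $y$, and at least $H_0$. If also $x=\sum_j\beta_jx_j$ is a convex combination, then
\[
\sum_i\alpha_iH_0(x,y_i)+\sum_j\beta_jH_0(y,x_j)\le\sum_{i,j}\alpha_i\beta_j\big[H_0(x_j,y_i)+H_0(y_i,x_j)\big]\le0.
\]
Thus $H_1(x,y)+H_1(y,x)\le0$, and $H_1$ is finite. The function $H(x,y)=\frac12[H_1(x,y)-H_1(y,x)]$ is a skew saddle function with $H\ge H_1\ge f$.
\end{proof}

\section{Problem formulation}

\subsection{Notations}

Fix $T>0$ and a one-dimensional Brownian motion $W$. The filtration is generated by $W$ and an independent, countably generated $\sigma$-algebra $\mathcal F_0$, and is completed. As usual, $S^2$ denotes the continuous adapted processes with $\E\sup_t|X_t|^2<\infty$, and $L^2_{\mathcal F}$ the square-integrable progressively measurable processes. Put $\mathbb S=S^2\times S^2\times L^2_{\mathcal F}$.

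Each follower has its own copy of this space. On a rich Fubini extension these copies are essentially pairwise independent, and the exact law of large numbers replaces aggregates of states by aggregates of their expectations \cite{Sun,CS1}. We take the latter as the definition. Only the individual laws then matter, so a family of solutions is an element of $L^2(I;\mathbb S)$.

Aggregates belong to the Hilbert space
\[
\Hs=L^2(0,T;\R^{k_0})\times\R^k,
\]
with norm $|\cdot|$. We write $\zeta=((\zeta_t),\zeta_*)$, where $\zeta_*$ is the terminal component. The coupling is {\it terminal} if $k_0=0$, so that $\Hs=\R^k$. Follower $u$ has type $\tau(u)$ in a set $\T$.

\subsection{Formulation of the game}

Writing $\theta=\tau(u)$, the state equations are
\begin{equation}\label{state}
\begin{cases}
\dd X^{u}_t=\big(A^\theta_tX^u_t+B^\theta_t\alpha^u_t+C^\theta_tGX^u_t+b^\theta_t\big)\dd t\\
\qquad\qquad+\big(D^\theta_tX^u_t+E^\theta_t\alpha^u_t+F^\theta_tGX^u_t+\sigma^\theta_t\big)\dd W^u_t,\qquad X_0^u=x_0^u,\\
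\dd X^l_t=\big(A^l_tX^l_t+B^l_t\alpha^l_t+b^l_t\big)\dd t\\
\qquad\qquad+\big(D^l_tX^l_t+E^l_t\alpha^l_t+F^l_tM_t+\sigma^l_t\big)\dd W^l_t,\qquad X^l_0=x_0^l,
\end{cases}
\end{equation}
where
\[
GX^u_t=\int_IG(u,v)\E X^v_t\,\lambda(\dd v),\qquad M_t=\int_I\E X^u_t\,\lambda(\dd u).
\]
The leader's noise and initial state are independent of those of the followers. Every player uses a square-integrable control adapted to its own filtration. The followers' profile lies in $L^2(I;L^2_{\mathcal F})$, and the leader's control space is denoted by $\mathcal U^l$. With $U^u=(X^u,GX^u,X^l)$ and $U^l=(X^l,M)$, the costs are
\begin{align*}
J^u&=\frac12\E\Big[\int_0^T\big(U_t^{u\top}Q^\theta_tU^u_t+\alpha_t^{u\top}R^\theta_t\alpha^u_t\big)\dd t+U_T^{u\top}\bar Q^\theta U^u_T\Big],\\
J^l&=\frac12\E\Big[\int_0^T\big(U_t^{l\top}Q^l_tU^l_t+\alpha_t^{l\top}R^l_t\alpha^l_t\big)\dd t+U_T^{l\top}\bar Q^lU^l_T\Big].
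\end{align*}
This is the model of \cite{CS1} with follower-dependent coefficients and one restriction: $M$ does not enter the leader's drift.

\begin{Ass}[A]
The set $\T$ is finite, and $\nu_\theta:=\lambda(\tau=\theta)>0$ for every $\theta$. The matrix coefficients are deterministic and bounded. The terms $b,\sigma$ are deterministic and square-integrable. The weights $Q,\bar Q$ are positive semidefinite, and the weights $R$ are uniformly positive definite. The initial states are square-integrable, and the law of $x_0^u$ depends only on $\tau(u)$.
\end{Ass}

Since $G$ is a bounded operator, Picard iteration solves (\ref{state}) uniquely for all admissible controls. The same holds when $G$ is replaced by a regular network. A profile is a {\it Nash equilibrium} for $\alpha^l$ if, for a.e.\ $u$, the control $\alpha^u$ minimizes $J^u$ with $GX^u$ and $X^l$ held fixed. When this equilibrium is unique for every $\alpha^l$, a {\it Stackelberg-Nash equilibrium} consists of a minimizer of the resulting cost $J^l$ and the followers' response to it.

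\subsection{Graphon-aggregated FBSDEs and the monotonicity condition}

We now describe the general, possibly nonlinear, equation. Fix a type $\theta$, an input $\zeta\in\Hs$, and data
\[
d=(x_0,b^0,\sigma^0,g^0,h^0)\in\mathbb D:=L^2(\mathcal F_0)\times(L^2_{\mathcal F})^3\times L^2(\mathcal F_T).
\]
The equation of an {\it isolated follower}, for $\Theta=(X,Y,Z)$ with values in $\R^{3n}$, is
\begin{equation}\label{frozen}
\begin{cases}
\dd X_t=\big[b^\theta(t,\Theta_t,\zeta_t)+b^0_t\big]\dd t+\big[\sigma^\theta(t,\Theta_t,\zeta_t)+\sigma^0_t\big]\dd W_t,\\
\dd Y_t=\big[g^\theta(t,\Theta_t,\zeta_t)+g^0_t\big]\dd t+Z_t\dd W_t,\\
X_0=x_0,\qquad Y_T=h^\theta(X_T,\zeta_*)+h^0.
\end{cases}
\end{equation}
Fix Lipschitz maps $\psi:\R^{3n}\to\R^{k_0}$ and $\psi_*:\R^n\to\R^k$, and put
\[
\Psi(\Theta)=\big((\E\psi(\Theta_t)),\ \E\psi_*(X_T)\big)\in\Hs.
\]
Given $d\in L^2(I;\mathbb D)$ and $\xi\in L^2(I;\Hs)$, the {\it graphon-aggregated FBSDE} asks for $\Theta\in L^2(I;\mathbb S)$ such that, for a.e.\ $u$,
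\begin{equation}\label{GF}
\Theta^u\text{ solves (\ref{frozen}) for }(\tau(u),\zeta^u,d^u),\qquad\zeta^u=\xi^u+\int_IG(u,v)\Psi(\Theta^v)\lambda(\dd v).
\end{equation}
In \cite{CS1} only $X$ is aggregated, while here $Y$ and $Z$ may be aggregated too. For linear equations, $\xi$ can be absorbed into $d$.

\begin{Ass}[S]
The set $\T$ is a separable metric space, $\tau$ is measurable, and $\lambda(\tau\in O)>0$ for every nonempty open set $O$. Equation (\ref{frozen}) has a unique solution $\mathcal S_\theta(\zeta,d)\in\mathbb S$. This solution is continuous in $\theta$, Lipschitz in $(\zeta,d)$ uniformly in $\theta$, and $\sup_\theta\|\mathcal S_\theta(0,0)\|<\infty$.
\end{Ass}

This assumption concerns only the classical FBSDE, with no interaction. Define the {\it response} $\Phi_\theta=\Psi\circ\mathcal S_\theta$, and let $L$ be a common Lipschitz constant of the responses. The {\it cone of increments} is
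\[
\K=\Big\{t\big(\zeta-\zeta',\ \Phi_\theta(\zeta,d)-\Phi_\theta(\zeta',d)\big):\ t>0,\ \theta\in\T,\ \zeta,\zeta'\in\Hs,\ d\in\mathbb D\Big\}.
\]
It is stable under multiplication by real numbers, and $|m|\le L|z|$ for $(z,m)\in\K$.

\begin{dfn}
Condition $(\mathrm M_\rho)$ holds if there is a homogeneous skew saddle function $H$ on $\Hs$ such that
\begin{equation}\label{M}
H(z,\rho m)\ge|z|^2\quad\text{for all }(z,m)\in\K.
\end{equation}
Condition $(\mathrm M^+_\rho)$ is the same, with skew-symmetry replaced by $H(x,x)\le0$ for all $x$. We denote by $\rho^*$ and $\rho^*_+$ the suprema of the $\rho>0$ for which these conditions hold.
\end{dfn}

Multiples of $|x|^2-|y|^2$ show that $1/L\le\rho^*\le\rho^*_+\le\infty$.

\begin{dfn}
Equation (\ref{GF}) is {\it uniformly well posed} on a class of graphons if it has a unique solution for every $G$ in the class and all $(d,\xi)$, and
\begin{equation}\label{est}
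\|\Theta-\Theta'\|_{L^2(I;\mathbb S)}\le K\big(\|d-d'\|_{L^2(I;\mathbb D)}+\|\xi-\xi'\|_{L^2(I;\Hs)}\big)
\end{equation}
with a constant $K$ independent of $G$.
\end{dfn}

\section{Solving the Stackelberg game with heterogeneous followers}

\subsection{The followers' problem}

Take $k_0=k=n$, the dimension of a follower's state, and let $\Psi(\Theta)=((\E X_t),\E X_T)$. By independence, a follower's minimization depends on $X^l$ only through $\E X^l$. This mean is a continuous affine function of $\alpha^l$ alone.

Against an aggregate $\zeta\in\Hs$, the follower minimizes a uniformly convex quadratic functional. The maximum principle is therefore necessary and sufficient \cite[Chapter 6]{YZ}. Omitting $\theta$ and $t$, it reads
\begin{equation}\label{ham}
\begin{cases}
\dd X=(AX+B\alpha+C\zeta+b)\dd t+(DX+E\alpha+F\zeta+\sigma)\dd W,\\
\dd Y=-\big(A^\top Y+D^\top Z+Q^{11}X+Q^{12}\zeta+Q^{13}\E X^l\big)\dd t+Z\dd W,\\
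\alpha=-R^{-1}(B^\top Y+E^\top Z),\\
X_0=x_0,\qquad Y_T=\bar Q^{11}X_T+\bar Q^{12}\zeta_*+\bar Q^{13}\E X^l_T.
\end{cases}
\end{equation}
This has the form (\ref{frozen}), with the terms in $\E X^l$ counted as data. Arbitrary data add affine terms to the dynamics and linear terms to the cost. The minimizer is then still unique, and it is a bounded affine function of $(\zeta,d)$. Together with the standard SDE and BSDE estimates, this gives (S). In this section, $\rho^*$ is the threshold of (\ref{ham}).

For fixed $\alpha^l$, we write the response as $\Phi_\theta(\zeta)=\Lambda_\theta\zeta+\Phi_\theta(0)$. The linear part $\Lambda_\theta$ does not depend on $\alpha^l$. It is compact, because it maps bounded sets to mean paths that are bounded in $H^1(0,T;\R^n)$.

\begin{thm}\label{followers}
Let (A) hold.

(1) If $\|G\|<\rho^*$, the followers have a unique Nash equilibrium for every $\alpha^l$.

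(2) If $c>\rho^*$, there is a regular network of degree $c$ on which, for every $\alpha^l$, the followers have either no Nash equilibrium or infinitely many.

(3) If $C^\theta=F^\theta=0$ and $Q^{\theta,12}=0$ for all $\theta$, the network in (2) can be chosen as a step graphon in $\mathcal R_c$.
\end{thm}

\begin{proof}
Nash equilibria correspond bijectively to the solutions $\zeta\in L^2(I;\Hs)$ of $\zeta=G\Phi_\tau(\zeta)$. Thus (1) follows from Theorem \ref{main}. By Theorem \ref{uniq}(2), the homogeneous equation has a nonzero solution on some regular network of degree $c$. This gives (2).

In case (3), the running component of $\zeta$ does not appear in (\ref{ham}). We may therefore take $k_0=0$. This does not affect uniform well-posedness, and hence, by Theorem \ref{main}, does not change $\rho^*$. Now apply Theorem \ref{uniq}(3).
\end{proof}

\subsection{The leader's problem}

With several types, the degree of a graphon in $\mathcal R_c$ no longer determines the leader's problem. We now find the range of outcomes as $G$ varies. Fix $\alpha^l$, and let $\zeta_G$ be the equilibrium aggregate on $G$.

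\begin{thm}\label{design}
Let (A) hold and $0<c<\rho^*$. Let $v_\theta:\Hs\to\R$ satisfy
\[
|v_\theta(\zeta)-v_\theta(\zeta')|\le C(1+|\zeta|+|\zeta'|)|\zeta-\zeta'|.
\]
Then
\begin{equation}\label{formula}
\sup_{G\in\mathcal R_c}\int_Iv_{\tau(u)}(\zeta_G^u)\lambda(\dd u)=\inf_H\sum_{\theta\in\T}\nu_\theta\sup_{\zeta\in\Hs}\big\{v_\theta(\zeta)-H(\zeta,c\,\Phi_\theta(\zeta))\big\},
\end{equation}
where $H$ ranges over the skew saddle functions of quadratic growth. The supremum is unchanged if $G$ is restricted to step graphons.
\end{thm}

\begin{proof}
Since $\zeta_G=(G/c)(c\,\Phi_\tau(\zeta_G))$, Lemma \ref{jensen}(1) shows that the left side is at most the right side.

For the converse, consider a finite network with types $\theta_i$. By Corollary \ref{cons}(2), the equation $\zeta=cP\Phi(\zeta)$ has a unique solution $\zeta$, and every $\bar\zeta\in\Hs^N$ satisfies
\begin{equation}\label{res}
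\|\bar\zeta-\zeta\|_\pi\le K_1r,\qquad r:=\|\bar\zeta-cP\Phi(\bar\zeta)\|_\pi.
\end{equation}
Taking $\bar\zeta=0$ bounds $\|\zeta\|_\pi$ independently of the network.

For a probability vector $\nu'$ on $\T$, let $V(\nu')$ be the supremum of $\sum_i\pi_iv_{\theta_i}(\zeta_i)$ over the finite networks with type proportions $\nu'$. This function is finite. It is concave, as one sees by taking weighted disjoint unions. Since $\nu$ is in the relative interior of the simplex, there are numbers $\kappa_\theta$ with $V(\nu')\le\sum_\theta\kappa_\theta\nu'_\theta$ for all $\nu'$, and equality at $\nu$.

Fix $\varepsilon>0$. By (\ref{res}), on every finite network and for every $\bar\zeta$,
\begin{equation}\label{pen}
\sum_i\pi_i\big[v_{\theta_i}(\bar\zeta_i)-\kappa_{\theta_i}\big]\le C'r(1+r)\le\varepsilon+C_\varepsilon r^2.
\end{equation}
Define
\[
f(x,y)=\sup_{\theta,\zeta}\Big\{v_\theta(\zeta)-\kappa_\theta-\varepsilon-2C_\varepsilon\big(|x-\zeta|^2+|y-c\,\Phi_\theta(\zeta)|^2\big)\Big\}.
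\]
After enlarging $C_\varepsilon$, this function is finite, and $f(x,y)\ge-C''(1+|x|^2+|y|^2)$. For every $y\in\Hs^N$ we have $r\le\|\bar\zeta-Py\|_\pi+\|y-c\,\Phi(\bar\zeta)\|_\pi$. Hence (\ref{pen}) gives condition (1) of Theorem \ref{dual}.

We obtain a skew saddle function $H\ge f$ of quadratic growth. In particular,
\[
v_\theta(\zeta)-H(\zeta,c\,\Phi_\theta(\zeta))\le\kappa_\theta+\varepsilon\quad\text{for all }\theta,\zeta.
\]
So the right side of (\ref{formula}) is at most $V(\nu)+\varepsilon$.

Finally, a finite network with proportions $\nu$ is realized by a step graphon in $\mathcal R_c$. Partition $I$ into sets $I_i\subset\{\tau=\theta_i\}$ of measures $\pi_i$, and put $G=cw_{ij}/(\pi_i\pi_j)$ on $I_i\times I_j$. Thus $V(\nu)$ is at most the supremum over step graphons.
\end{proof}

The right side of (\ref{formula}) is a convex minimization problem. The proof did not use that $\Phi_\theta$ is affine. It therefore applies to (\ref{GF}) under (S), with finitely many types, $\xi=0$, and data depending only on the type.

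\subsection{Stackelberg-Nash equilibrium}

Regard $J^l(\alpha^l,M)$ as a function on $\mathcal U^l\times\Hs$, and put
\[
J^*(\alpha^l,\ell)=\sup_{M\in\Hs}\{\langle\ell,M\rangle-J^l(\alpha^l,M)\}.
\]
Let $M_G(\alpha^l)$ be the equilibrium mean of the followers. Let $s(\alpha^l,\ell)$ be the right side of (\ref{formula}) for $v_\theta=\langle\ell,\Phi_\theta(\cdot)\rangle$.

\begin{thm}\label{SN}
Let (A) hold.

(1) If $\|G\|<\rho^*$, the game has a unique Stackelberg-Nash equilibrium.

(2) If $0<c<\rho^*$, the set $\{M_G(\alpha^l):G\in\mathcal R_c\}$ is convex, and its support function is $s(\alpha^l,\cdot)$. Moreover,
\begin{align*}
\inf_{G\in\mathcal R_c}J^l(\alpha^l,M_G(\alpha^l))&=\sup_{\ell\in\Hs}\{-s(\alpha^l,-\ell)-J^*(\alpha^l,\ell)\},\\
\sup_{G\in\mathcal R_c}J^l(\alpha^l,M_G(\alpha^l))&=\sup_{\ell\in\Hs}\{s(\alpha^l,\ell)-J^*(\alpha^l,\ell)\}.
\end{align*}
The second quantity has a unique minimizer $\alpha^l\in\mathcal U^l$.
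\end{thm}

\begin{proof}
The functional $J^l$ is continuous, and $J^l-\delta\|\alpha^l\|^2$ is convex for some $\delta>0$. By Theorem \ref{main}, the map $M_G$ is affine and bounded, uniformly in $G\in\mathcal G_\rho$ for each $\rho<\rho^*$. Hence $\alpha^l\mapsto J^l(\alpha^l,M_G(\alpha^l))$ is strongly convex and continuous, which proves (1). The supremum of these functions over $\mathcal R_c$ is finite, strongly convex and lower semicontinuous. This proves the last assertion.

Let $G_1,G_2\in\mathcal R_c$ and $t\in(0,1)$. Split every type class in the proportions $t$ and $1-t$. Place copies of $G_1/t$ and $G_2/(1-t)$ on the two resulting populations, with no links between them. This graphon belongs to $\mathcal R_c$, and its mean is $tM_{G_1}+(1-t)M_{G_2}$. So the set of means is convex, and Theorem \ref{design} identifies its support function.

The first formula is now Fenchel duality for a continuous convex function on a convex set. The second follows from $J^l=\sup_\ell\{\langle\ell,M\rangle-J^*\}$ by interchanging suprema.
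\end{proof}

\section{Existence and uniqueness for graphon-aggregated FBSDEs}

\subsection{Necessity and sufficiency of the monotonicity condition}

We use an intermediate, finite condition. A set $\K\subset\Hs\times\Hs$ satisfies $(\mathrm F_\rho)$ if there is $K_1\ge1$ such that
\begin{equation}\label{F}
\|z\|\le K_1\|z-Am\|
\end{equation}
for every $N$, every $N\times N$ matrix $A\in\mathcal A_\rho$, and all $(z_i,m_i)\in\K$. Condition $(\mathrm F_\rho^+)$ is the same with $\mathcal A_\rho^+$ in place of $\mathcal A_\rho$.

If $\K$ is a cone, we may apply (\ref{F}) to the points $\sqrt{\pi_i}(z_i,m_i)$. Thus $(\mathrm F_\rho)$ implies that, on every finite network,
\begin{equation}\label{Fw}
\|z\|_\pi\le K_1\|z-\rho Pm\|_\pi.
\end{equation}

\begin{thm}\label{main}
Let (S) hold and $\rho>0$. The following are equivalent:

(1) equation (\ref{GF}) is uniformly well posed on $\mathcal G_\rho$;

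(2) the cone of increments satisfies $(\mathrm F_\rho)$;

(3) condition $(\mathrm M_\rho)$ holds.

\noindent The same equivalence holds for $\mathcal G_\rho^+$, $(\mathrm F_\rho^+)$ and $(\mathrm M_\rho^+)$.
\end{thm}

We first prove the implication from (2) to (3) for an arbitrary cone.

\begin{lemma}\label{cert}
Let $\Hs$ be a Hilbert space, and let $\K\subset\Hs\times\Hs$ be nonempty and stable under multiplication by real numbers. Suppose that $|m|\le L|z|$ on $\K$. Then $(\mathrm F_\rho)$ implies $(\mathrm M_\rho)$, and $(\mathrm F^+_\rho)$ implies $(\mathrm M^+_\rho)$.
\end{lemma}

\begin{proof}
Assume $(\mathrm F_\rho)$, and define
\[
f(x,y)=\sup_{(z,m)\in\K}\Big\{|z|^2-2K_1^2\big(|x-z|^2+|y-\rho m|^2\big)\Big\}.
\]
Then $-2K_1^2(|x|^2+|y|^2)\le f(x,y)\le2|x|^2$, and $f(z,\rho m)\ge|z|^2$ on $\K$. Also $f(tx,ty)=t^2f(x,y)$ for $t\ne0$.

On a finite network, (\ref{Fw}) gives, for all $y_i\in\Hs$ and $(z_i,m_i)\in\K$,
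\[
\|z\|_\pi^2\le2K_1^2\big(\|z-Py\|_\pi^2+\|y-\rho m\|_\pi^2\big).
\]
Taking the supremum separately at each vertex gives $\sum_i\pi_if((Py)_i,y_i)\le0$. By Theorem \ref{dual}, there is a skew saddle function $\tilde H\ge f$ with $|\tilde H(x,y)|\le2K_1^2(|x|^2+|y|^2)$.

The abelian group $\R\setminus\{0\}$ has an invariant mean. Let $H(x,y)$ be the mean of the bounded function $t\mapsto t^{-2}\tilde H(tx,ty)$. Positivity and linearity of the mean preserve all the properties of $\tilde H$ just listed, and invariance makes $H$ homogeneous. This proves $(\mathrm M_\rho)$.

Now assume $(\mathrm F_\rho^+)$. We treat the groups as additional players. Let $\K'\subset\Hs^2\times\Hs^2$ consist of the pairs
\begin{equation}\label{relay}
\big((z^1,z^2),(\sqrt\rho\,m,0)\big)\ \text{ with }(z^2,m)\in\K,\qquad\text{and}\qquad\big((z^1,z^2),(0,\sqrt\rho\,z^1)\big).
\end{equation}
We call them follower pairs and group pairs. We claim that $\K'$ satisfies $(\mathrm F_1)$.

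Take $A\in\mathcal A_1$ and one pair at each vertex, and let $e$ be the residual in (\ref{F}). Let $B$ be the block of $A$ whose rows are the followers ($\mathrm f$) and whose columns are the groups ($\mathrm g$). Then
\begin{equation}\label{blocks}
z^2_{\mathrm f}-\sqrt\rho\,Bz^1_{\mathrm g}=e^2_{\mathrm f},\qquad z^1_{\mathrm g}-\sqrt\rho\,B^\top m=e^1_{\mathrm g}.
\end{equation}
Hence $\|z_{\mathrm f}^2-\rho BB^\top m\|\le(1+\sqrt\rho)\|e\|$, where $\rho BB^\top\in\mathcal A_\rho^+$. It follows that $z_{\mathrm f}^2$, then $m$, then $z_{\mathrm g}^1$ are bounded by a constant times $\|e\|$. These determine the second members of all the pairs. The first members equal $A$ applied to the second members, plus $e$. This proves the claim.

The first part of the proof gives a homogeneous skew saddle function $H'$ on $\Hs^2$ satisfying (\ref{M}) for $\K'$ at level $1$. Put
\[
H(x,y)=H'\big((0,x),(y/\sqrt\rho,0)\big).
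\]
This is a homogeneous saddle function. The follower pairs give $H(z,\rho m)\ge|z|^2$ on $\K$. The group pairs give $H(x,x)=-H'\big((x/\sqrt\rho,0),(0,x)\big)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We treat both classes together. Lemma \ref{cert} shows that (2) implies (3).

{\it (3) implies (1).} Fix $G$ in the class and $d\in L^2(I;\mathbb D)$. The map $\Phi(\zeta)^u=\Phi_{\tau(u)}(\zeta^u,d^u)$ is $L$-Lipschitz on $L^2(I;\Hs)$. Solutions of (\ref{GF}) correspond bijectively to solutions of $\zeta-G\Phi(\zeta)=\xi$.

For any $\zeta,\zeta'$, put $z=\zeta-\zeta'$ and $m=\Phi(\zeta)-\Phi(\zeta')$. We apply (\ref{M}), then Lemma \ref{jensen} to $G/\rho$ and $\rho m$, and then (\ref{lip}). This gives
\[
\|z\|^2\le\int_I\big[H(z^u,\rho m^u)-H((Gm)^u,\rho m^u)\big]\lambda(\dd u)\le7C(1+2\rho L)\|z\|\,\|z-Gm\|.
\]
The same holds for $sG$ with $s\in[0,1]$. So the maps $\mathcal T_s=\mathrm{id}-sG\Phi$ satisfy
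\[
\|\zeta-\zeta'\|\le K_2\|\mathcal T_s\zeta-\mathcal T_s\zeta'\|,\qquad K_2=7C(1+2\rho L).
\]
Suppose that $\mathcal T_s$ is onto, and that $|s'-s|K_2\rho L\le\frac12$. Then $\zeta\mapsto\mathcal T_s^{-1}(\xi+(s'-s)G\Phi(\zeta))$ is a contraction, so $\mathcal T_{s'}$ is onto. Starting from $\mathcal T_0=\mathrm{id}$, finitely many steps show that $\mathcal T_1$ is bijective, with a $K_2$-Lipschitz inverse.

Replacing $d$ by $d'$ changes $G\Phi(\zeta)$ by at most $\rho L\|d-d'\|$. Together with (S), this gives (\ref{est}).

{\it (1) implies (2).} Let $A$ be a matrix in the corresponding class, and let
\[
z_i=t_i(\zeta_i-\zeta_i'),\qquad m_i=t_i\big(\Phi_{\theta_i}(\zeta_i,d_i)-\Phi_{\theta_i}(\zeta_i',d_i)\big),\qquad t_i>0.
\]
Given $\delta>0$, choose a neighbourhood $O_i$ of $\theta_i$ on which $\Phi_\theta(\zeta_i,d_i)-\Phi_\theta(\zeta_i',d_i)$ is within $\delta$ of $m_i/t_i$. For small $\varepsilon>0$ there are disjoint sets $I_i\subset\{\tau\in O_i\}$ with $\lambda(I_i)=\varepsilon t_i^2$. Put
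\begin{equation}\label{embed}
G=\frac{A_{ij}}{\varepsilon t_it_j}\ \text{ on }I_i\times I_j,\qquad G=0\ \text{ elsewhere}.
\end{equation}
Then $\|G\|=\|A\|$, and $G$ is completely positive if $A\in\mathcal A_\rho^+$.

Let $\zeta,\zeta',d$ equal $\zeta_i,\zeta_i',d_i$ on $I_i$, and vanish elsewhere. Put $\xi=\zeta-G\Phi(\zeta)$ and $\xi'=\zeta'-G\Phi(\zeta')$. The solutions for $(d,\xi)$ and $(d,\xi')$ then have inputs $\zeta$ and $\zeta'$. Since $\Psi$ is Lipschitz, (\ref{est}) gives $\|\Phi(\zeta)-\Phi(\zeta')\|\le K'\|\xi-\xi'\|$, with $K'$ independent of $G$. Therefore
\[
\sqrt\varepsilon\,\|z\|=\|\zeta-\zeta'\|\le(1+\rho K')\|\xi-\xi'\|\le(1+\rho K')\sqrt\varepsilon\,\big(\|z-Am\|+\rho\delta\|t\|\big).
\]
Dividing by $\sqrt\varepsilon$ and letting $\delta\to0$ gives (\ref{F}).
\end{proof}

\begin{cor}\label{cons}
Let (S) hold.

(1) Condition $(\mathrm M_\rho)$ holds if and only if $\rho<\rho^*$, and $(\mathrm M_\rho^+)$ if and only if $\rho<\rho_+^*$.

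(2) Let $c<\rho^*$. On every finite network, with any types and data, the map $\zeta\mapsto\zeta-cP\Phi(\zeta)$ is bijective. Its inverse is Lipschitz for $\|\cdot\|_\pi$, with a constant independent of the network.
\end{cor}

\begin{proof}
Condition $(\mathrm F_\rho)$ passes to smaller $\rho$. If it holds and $A\in\mathcal A_{\rho+\eta}$, apply it to $\rho A/(\rho+\eta)$. This gives $\|z\|\le K_1\|z-Am\|+K_1\eta L\|z\|$, so $(\mathrm F_{\rho+\eta})$ holds for small $\eta$. The same argument applies to $(\mathrm F_\rho^+)$, and (1) follows. Part (2) follows from (\ref{Fw}) and the continuation argument above.
\end{proof}

\begin{rmk}
The conditions can also be verified from the coefficients. Suppose that only $X$ is aggregated, and put $\mathcal B=(g,b,\sigma)$. Let $\Delta$ denote the difference of values at two arguments $(\vartheta,a)$ and $(\vartheta',a')$, where $\vartheta=(x,y,z)$. Suppose that, for some $\delta>0$ and all $\theta,t$,
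\[
\langle\Delta\mathcal B^\theta,\Delta\vartheta\rangle\le H_t(\Delta a,\rho\Delta x)-\delta|\Delta a|^2,\qquad
\langle\Delta h^\theta,\Delta x\rangle\ge\delta|\Delta a|^2-H_*(\Delta a,\rho\Delta x).
\]
Here $H_t,H_*$ are homogeneous saddle functions on $\R^n$, measurable in $t$ and with a common bound. Apply It\^o's formula to $\langle\Delta X,\Delta Y\rangle$, and then Jensen's inequality in the concave variable. This gives (\ref{M}) with $H=\delta^{-1}(\int_0^TH_t\,\dd t+H_*)$. Hence $(\mathrm M_\rho)$ holds if all these functions are skew, and $(\mathrm M_\rho^+)$ holds if they are nonpositive on the diagonal. We claim only sufficiency for this pointwise form.
\end{rmk}

\subsection{The uniqueness threshold for linear equations}

Theorem \ref{main} derives monotonicity from an estimate. For linear equations with finitely many types, we now show that uniqueness alone determines the same threshold. Suppose that $\Phi_\theta(\zeta,d)=\Lambda_\theta\zeta+\Phi_\theta(0,d)$. Then $\K$ is the union of the graphs of the $\Lambda_\theta$, and uniqueness is governed by the homogeneous equation
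\begin{equation}\label{hom}
z=G\Lambda z,\qquad(\Lambda z)^u=\Lambda_{\tau(u)}z^u,\qquad z\in L^2(I;\Hs).
\end{equation}

\begin{thm}\label{uniq}
Let (S) hold with $\T$ finite, and suppose that the responses are affine as above, with each $\Lambda_\theta$ compact.

(1) If $c<\rho^*$, equation (\ref{hom}) has only the zero solution on every regular network of degree $c$.

(2) If $c>\rho^*$, it has a nonzero solution on some regular network of degree $c$.

(3) If $\Hs=\R^k$, the network in (2) can be chosen as a step graphon in $\mathcal R_c$.

(4) If $\Hs=\R^k$ and $c>\rho^*_+$, it has a nonzero solution on some step graphon in $\mathcal G_c^+$.
\end{thm}

The difficulty is to turn approximate solutions into exact ones while keeping the network symmetric. We need two lemmas. The first is the classical formula for symmetric solutions of a matrix equation \cite{KM}. The Moore-Penrose inverse is denoted by $\dagger$.

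\begin{lemma}\label{interp}
Let $U,V\in\R^{N\times k}$. Suppose that $V^\top U$ is symmetric and $\ker V\subset\ker U$. Then there is a symmetric matrix $S$ with $SV=U$ and $\|S\|_F\le\sqrt2\,\|UV^\dagger\|_F$.
\end{lemma}

\begin{proof}
Put $B=UV^\dagger$, $\Pi=VV^\dagger$ and $S=B+B^\top(I-\Pi)$. The matrix $\Pi B=(V^\dagger)^\top V^\top UV^\dagger$ is symmetric, so $S=B+B^\top-\Pi B$ is symmetric. The kernel condition gives $SV=UV^\dagger V=U$. Since $B=B\Pi$, the two terms defining $S$ are orthogonal for the Frobenius product. This gives the bound.
\end{proof}

\begin{lemma}\label{exact}
Let $\Lambda_\theta$ be finitely many $k\times k$ matrices, and suppose that the union of their graphs violates $(\mathrm F_r)$. Then for every $c>r$ there are a finite network, types $\theta_i$, and $x\ne0$ such that $x=cP\Lambda x$.
\end{lemma}

\begin{proof}
There are $A_n\in\mathcal A_r$, and matrices $U_n,V_n$ with rows $z_i^\top$ and $(\Lambda_{\theta_i}z_i)^\top$, such that
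\begin{equation}\label{approx}
\|U_n\|_F=1,\qquad\|R_n\|_F\to0,\qquad R_n:=U_n-A_nV_n.
\end{equation}
Let $U_n^\theta$ be the block of rows of type $\theta$, so that $V_n^\theta=U_n^\theta\Lambda_\theta^\top$. By adding isolated vertices with $z_i=0$, we may assume that each block has at least $k$ rows.

Take polar decompositions $U_n^\theta=O_n^\theta\Sigma_n^\theta$, where $O_n^\theta$ has orthonormal columns and $\Sigma_n^\theta$ is $k\times k$. Along a subsequence, $\Sigma_n^\theta\to\Sigma^\theta$ for all $\theta$. Replace $U_n^\theta$ by $O_n^\theta\Sigma^\theta$, and change $V_n$ accordingly. Then (\ref{approx}) still holds, and
\[
U_n^\top U_n,\qquad V_n^\top V_n,\qquad V_n^\top U_n
\]
no longer depend on $n$.

The constant matrix $V_n^\top U_n$ equals $V_n^\top A_nV_n+o(1)$, so it is symmetric. Hence $V_n^\top R_n$ is symmetric. The kernel of $V_n$ does not depend on $n$. For $e$ in this kernel, $|U_ne|=|R_ne|$ is constant and tends to zero, so $R_ne=0$. Finally, $\|V_n^\dagger\|$ is constant. Lemma \ref{interp} now gives symmetric matrices $S_n$ with $S_nV_n=R_n$ and $\|S_n\|_F\to0$.

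For large $n$, the matrix $A=A_n+S_n$ satisfies $U_n=AV_n$ and $\||A|\|\le r+\|S_n\|_F<c$. Apply Lemma \ref{gauge} with $h=\sum_{j\ge0}(|A|/c)^j\mathbf 1$, and give the vertex $(i,s)$ the type $\theta_i$. Then $J$ commutes with $\Lambda$. If $z$ is the family of rows of $U_n$, then $x=Jz$ is the required solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniq}]
For (1), condition $(\mathrm M_c)$ and Lemma \ref{jensen}(1) give
\[
\|z\|^2\le\int_IH(z^u,c(\Lambda z)^u)\lambda(\dd u)\le0.
\]

For (2), choose $r\in(\rho^*,c)$. Since $(\mathrm F_r)$ fails, for every $n$ there are an $N\times N$ matrix $A\in\mathcal A_r$, types, and $z$ with $\|z\|=1$ and $\|z-A\Lambda z\|\le1/n$. Put $e_i=|z_i|+N^{-1/2}$ and $h=\sum_{j\ge0}(A/c)^je$. Then
\[
h_i>|z_i|,\qquad Ah\le ch,\qquad1\le\|h\|\le C_0:=2c/(c-r).
\]
On the network of Lemma \ref{gauge}, the family $x=Jz$ takes values in the unit ball of $\Hs$, and
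\begin{equation}\label{ball}
\|x\|_\pi\ge1/C_0,\qquad\|x-cP\Lambda x\|_\pi\le1/n.
\end{equation}
Let $\mathcal X$ be the product of $\T$ and this ball, with the weak topology. It is compact and metrizable. The map $(\theta,x)\mapsto\Lambda_\theta x$ is norm-continuous on $\mathcal X$, because each $\Lambda_\theta$ is compact.

The weights $w$ define symmetric probability measures $\gamma_n$ on $\mathcal X^2$. Let $\gamma$ be a weak limit point. For continuous $\varphi$ on $\mathcal X$ and $\ell\in\Hs$, (\ref{ball}) gives
\[
\int\varphi(\theta,x)\langle\ell,x-c\Lambda_{\theta'}x'\rangle\,\dd\gamma=0,\qquad\int|\Lambda_\theta x|^2\,\dd\gamma\ge(cC_0)^{-2}.
\]
Thus, under $\gamma$,
\begin{equation}\label{bary}
x=c\,\E_\gamma[\Lambda_{\theta'}x'\mid\theta,x],\quad\text{and $x$ is not a.s.\ zero}.
\end{equation}
In case (3), Lemma \ref{exact} provides a symmetric $\gamma$ with finite support that satisfies (\ref{bary}).

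It remains to place $\gamma$ on $I$. Let $0<\varepsilon<\min_\theta\lambda(\tau=\theta)$. Choose a set $I'$ of measure $\varepsilon$ and a measurable type-preserving map $\phi:I'\to\mathcal X$ that carries $\lambda/\varepsilon$ to the marginal of $\gamma$. Let $\lambda_a$ be the conditional law of $u$ given $\phi(u)=a$. Then
\[
\Gamma=c\varepsilon\int\lambda_a\otimes\lambda_{a'}\,\gamma(\dd a,\dd a')+\frac c{1-\varepsilon}\,(\lambda\otimes\lambda)\big|_{(I\setminus I')^2}
\]
is a regular network of degree $c$. It is a step graphon when $\gamma$ has finite support. Let $z^u$ be the $\Hs$-component of $\phi(u)$ on $I'$, and zero elsewhere. By (\ref{bary}), this is a nonzero solution of (\ref{hom}). This proves (2) and (3).

For (4), choose $\rho\in(\rho_+^*,c)$, and form $\K'$ as in (\ref{relay}). It is the union of the graphs of finitely many $2k\times2k$ matrices. It violates $(\mathrm F_1)$, since otherwise the proof of Lemma \ref{cert} would give $(\mathrm M_\rho^+)$.

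Apply Lemma \ref{exact} with degree $\sqrt{c/\rho}$, and multiply the solution by $\sqrt{\pi_i}$. We obtain a nonzero family in $\K'$ with zero residual for some $A\in\mathcal A_{\sqrt{c/\rho}}$. By (\ref{blocks}), $z_{\mathrm f}^2=\rho BB^\top\Lambda z_{\mathrm f}^2$, with $\rho BB^\top\in\mathcal A_c^+$. Moreover $z_{\mathrm f}^2\ne0$, since otherwise the whole family would vanish. The embedding (\ref{embed}), with $t_i=1$ and $I_i\subset\{\tau=\theta_i\}$, completes the proof.
\end{proof}

\begin{rmk}
For a single type with compact $\Lambda$, we can diagonalize $A$ in (\ref{F}). This shows that $1/\rho^*$ is the largest modulus of a real eigenvalue of $\Lambda$, read as zero if there is none. So the condition reduces to the usual spectral test for identical linear followers.
\end{rmk}

\subsection{Quadratic conditions and computation of the threshold}

In this subsection the coupling is terminal, so $\Hs=\R^k$. Every finite family of matrices $\Lambda_\theta$ arises from LQ followers. Indeed, take $T=1$, the dynamics $\dd X=\alpha\,\dd t+\sigma\,\dd W$, and the cost
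\[
\frac12\E\Big[\int_0^1|\alpha_t|^2\dd t+|X_1-2\Lambda_\theta\zeta_*|^2\Big].
\]
The optimal state then satisfies $\E X_1=\Lambda_\theta\zeta_*+\frac12\E x_0$.

The quadratic forms that are skew saddle functions are
\[
H(x,y)=x^\top Dx-y^\top Dy+x^\top\Omega y,\qquad D=D^\top\ge0,\quad\Omega^\top=-\Omega.
\]
Let $\rho_q$ be the supremum of the $\rho$ for which (\ref{M}) holds with such a form.

\begin{thm}\label{quad}
Let (S) hold with $\Hs=\R^k$. Then $\rho_q\le\rho^*\le\sqrt{2k}\,\rho_q$. For every $k$ there are LQ followers of finitely many types with $\rho_q\le1/\sqrt k$ and $\rho^*\ge1$.
\end{thm}

\begin{proof}
The first inequality is clear. Let $\rho>\rho_q$, and let $\mathcal C$ be the convex hull of the compact set
\[
\big\{(zz^\top-\rho^2mm^\top,\ zm^\top-mz^\top):\ (z,m)\in\overline\K,\ |z|=1\big\}.
\]
If $\mathcal C$ did not meet the cone $\{(S,0):S=S^\top\le0\}$, strict separation would give a quadratic form satisfying (\ref{M}). So the two sets meet. This gives matrices $U\ne0$ and $V$, whose pairs of rows lie in $\overline\K$, such that $U^\top U\le\rho^2V^\top V$ and $V^\top U$ is symmetric.

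The matrix $UV^\dagger$ has norm at most $\rho$ and rank at most $k$. By Lemma \ref{interp}, $U=SV$ with $S$ symmetric and $\|S\|_F\le\sqrt{2k}\,\rho$. Let $S^\pm$ be the entrywise positive and negative parts of $S$, and put
\[
A=\begin{pmatrix}S^+&S^-\\S^-&S^+\end{pmatrix}.
\]
The spectrum of $A$ is the union of those of $|S|$ and $S$, so $A\in\mathcal A_{\sqrt{2k}\rho}$. It maps $(V,-V)$ to $(U,-U)$. Inequality (\ref{F}) would extend to $\overline\K$ by continuity, so $(\mathrm F_{\sqrt{2k}\rho})$ fails. Hence $\rho^*\le\sqrt{2k}\,\rho$.

For the last assertion, take the types $(\eta,j)\in\{\pm1\}^k\times\{1,\dots,k\}$, and $\Lambda_{\eta,j}z=\langle\eta,z\rangle e_j$. These matrices do not increase the $\ell^1$ norm. So multiples of $|x|_1^2-|y|_1^2$ show that $\rho^*\ge1$. The cone $\K$ contains all the pairs $(\eta,\pm ke_j)$. Averaging (\ref{M}) over these pairs for a quadratic $H$ gives $(1-k\rho^2)\operatorname{tr}D\ge k$. Thus $\rho_q\le1/\sqrt k$.
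\end{proof}

In the next example, the exact condition goes beyond both contraction and quadratic monotonicity.

\begin{exa}\label{cycle}
Index four types, and the coordinates of $\R^4$, by $\mathbb Z/4$. Let
\[
\Lambda_\theta z=\epsilon_\theta z_{\theta-1}e_\theta,\qquad\epsilon_0=-1,\quad\epsilon_1=\epsilon_2=\epsilon_3=1.
\]
Each type reacts only to the preceding one. Since $\Lambda_0\Lambda_3\Lambda_2\Lambda_1e_0=-e_0$, no norm makes all the maps $\rho\Lambda_\theta$ strict contractions when $\rho\ge1$.

Next, the pairs $z^\theta=\epsilon_\theta e_{\theta-1}+\epsilon_{\theta+1}e_{\theta+1}$, $m^\theta=e_\theta$ lie in $\K$. The matrix with rows $z^\theta$ is symmetric, and its square is $2I$. Summing (\ref{M}) over these pairs for a quadratic $H$ gives $(2-\rho^2)\operatorname{tr}D>0$. Hence $\rho_q\le\sqrt2$.

The exact threshold is $\rho^*=2$. To see this, let $c>\rho^*$, take $x$ from Lemma \ref{exact}, and put $y_i=|\Lambda_{\theta_i}x_i|$. Then $y\ne0$ and $y_i\le c\sum_{j:\,\theta_j=\theta_i-1}P_{ij}y_j$. Therefore
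\[
\|y\|_\pi^2\le c\sum_{i,j:\ \theta_j=\theta_i-1}w_{ij}y_iy_j\le\frac c2\sum_{i,j}w_{ij}y_iy_j\le\frac c2\|y\|_\pi^2,
\]
and $c\ge2$. Conversely, let $A\in\mathcal A_2$ be the adjacency matrix of the $8$-cycle, and let $\theta_i=i\bmod4$. There are signs with $s_i=\epsilon_{\theta_i}s_{i-1}$ around the cycle. With $m_i=s_ie_{\theta_i}$ and $z=Am$ we have $m=\Lambda z$, so $(\mathrm F_2)$ fails.
\end{exa}

Finally, for finitely many matrices $\Lambda_\theta$, the condition can be verified by convex programming whenever it holds. Let $\beta(\rho)$ be the infimum of $\|z-A\Lambda z\|$ over all $A\in\mathcal A_\rho$, all assignments of types, and all $z$ with $\|z\|=1$. By Theorem \ref{main}, $(\mathrm M_\rho)$ holds if and only if $\beta(\rho)>0$.

\begin{prp}
Let $(\theta_i,\omega_i)$ list all pairs of a type and a point of a finite $\delta$-net of the unit sphere in $\R^k$. Let $\beta_\delta^2$ be the value of the convex program
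\[
\inf_{\pi,w}\ \sum_{i:\,\pi_i>0}\frac1{\pi_i}\Big|\pi_i\omega_i-\sum_jw_{ij}\Lambda_{\theta_j}\omega_j\Big|^2.
\]
Here $\pi$ is a probability vector, $w$ is symmetric with nonnegative entries, and $\rho\operatorname{diag}(\pi)-w$ is positive semidefinite. Then $\beta(\rho)\le\beta_\delta\le\beta(\rho)+(1+\rho L)\delta$.
\end{prp}

\begin{proof}
Let $(\pi,w)$ be feasible. The rows of $w$ with $\pi_i=0$ vanish. On the other indices put $A_{ij}=w_{ij}/\sqrt{\pi_i\pi_j}$ and $z_i=\sqrt{\pi_i}\,\omega_i$. By the Perron-Frobenius theorem, $A\in\mathcal A_\rho$. This gives the first inequality.

Conversely, take any $A\in\mathcal A_\rho$ and $z$ with $\|z\|=1$. Round the direction of each $z_a$ to the net, keeping its length. The norm of the residual increases by at most $(1+\rho L)\delta$. Let $t^i$ be the vector equal to $|z_a|$ at the vertices with type and direction $(\theta_i,\omega_i)$, and zero elsewhere. These vectors have disjoint supports, so $\pi_i=\|t^i\|^2$ and $w_{ij}=\langle t^i,At^j\rangle$ are feasible. The objective is the squared norm of the projection of the rounded residual on the span of the $t^i$. This gives the second inequality.
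\end{proof}

\section{Concluding remarks}

We have shown that uniform well-posedness on all graphons of bounded operator norm is equivalent to a monotonicity inequality for a single follower, provided the isolated follower is well posed. The continuation method is therefore complete for this question, once quadratic forms are replaced by saddle functions. The same duality determines the leader's best and worst costs over the graphons of a given constant degree.

Some restrictions should be kept in mind. The necessity statements use kernels with no common pointwise bound. For the smaller class of $[0,1]$-valued graphons with a fixed coupling strength, we have proved only sufficiency, and an individual graphon of norm above $\rho^*$ may still be well posed. The function $H$ is obtained by compactness and need not be local in time. We have shown that uniqueness alone determines the threshold only for finitely many linear types, and with step graphons only for terminal coupling. Positive semidefinite graphons that are not completely positive are covered only through $(\mathrm M_\rho)$. Common noise and a mean-field term in the leader's drift remain to be studied.

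\begin{thebibliography}{99}\small

\bibitem{ACL} A. Aurell, R. Carmona, M. Lauri\`ere, Stochastic graphon games: II. The linear-quadratic case. {\it Appl. Math. Optim.}, 85 (2022), 39.

\bibitem{BS} \'A. Backhausz, B. Szegedy, Action convergence of operators and graphs. {\it Canad. J. Math.}, 74 (2022), 72--121.

\bibitem{Ba} K. Ball, Markov chains, Riesz transforms and Lipschitz maps. {\it Geom. Funct. Anal.}, 2 (1992), 137--172.

\bibitem{BWZ} E. Bayraktar, R. Wu, X. Zhang, Propagation of chaos of forward-backward stochastic differential equations with graphon interactions. {\it Appl. Math. Optim.}, 88 (2023), 25.

\bibitem{BW} M. A. Berger, Y. Wang, Bounded semigroups of matrices. {\it Linear Algebra Appl.}, 166 (1992), 21--27.

\bibitem{BNT} V. D. Blondel, Y. Nesterov, J. Theys, On the accuracy of the ellipsoid norm approximation of the joint spectral radius. {\it Linear Algebra Appl.}, 394 (2005), 91--107.

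\bibitem{CH} P. E. Caines, M. Huang, Graphon mean field games and their equations. {\it SIAM J. Control Optim.}, 59 (2021), 4373--4399.

\bibitem{ChH} T. Chen, M. Huang, Risk-sensitive linear-quadratic-Gaussian graphon mean-field games. arXiv:2604.23313, 2026.

\bibitem{CS1} W. Chen, J. Shi, Leader-follower linear-quadratic stochastic graphon games. arXiv:2601.22429, 2026.

\bibitem{CS2} W. Chen, J. Shi, General leader-follower linear-quadratic stochastic graphon games with indefinite control weights. arXiv:2609.24185, 2026.

\bibitem{GM} N. Ghoussoub, A. Moameni, A self-dual polar factorization for vector fields. {\it Comm. Pure Appl. Math.}, 66 (2013), 905--933.

\bibitem{HP} Y. Hu, S. Peng, Solution of forward-backward stochastic differential equations. {\it Probab. Theory Related Fields}, 103 (1995), 273--283.

\bibitem{HCM} M. Huang, P. E. Caines, R. P. Malham\'e, Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria. {\it IEEE Trans. Automat. Control}, 52 (2007), 1560--1571.

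\bibitem{KM} C. G. Khatri, S. K. Mitra, Hermitian and nonnegative definite solutions of linear matrix equations. {\it SIAM J. Appl. Math.}, 31 (1976), 579--585.

\bibitem{Kr} E. Krauss, A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. {\it Nonlinear Anal.}, 9 (1985), 1381--1399.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games. {\it Jpn. J. Math.}, 2 (2007), 229--260.

\bibitem{MIF} G. Meinsma, T. Iwasaki, M. Fu, When is $(D,G)$-scaling both necessary and sufficient. {\it IEEE Trans. Automat. Control}, 45 (2000), 1755--1759.

\bibitem{MB} J. Moon, T. Ba\c{s}ar, Linear quadratic mean field Stackelberg differential games. {\it Automatica}, 97 (2018), 200--213.

\bibitem{PO19} F. Parise, A. Ozdaglar, A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis. {\it Games Econom. Behav.}, 114 (2019), 47--82.

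\bibitem{PO23} F. Parise, A. Ozdaglar, Graphon games: a statistical framework for network games and interventions. {\it Econometrica}, 91 (2023), 191--225.

\bibitem{PW} S. Peng, Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control. {\it SIAM J. Control Optim.}, 37 (1999), 825--843.

\bibitem{RS} G.-C. Rota, G. Strang, A note on the joint spectral radius. {\it Indag. Math.}, 22 (1960), 379--381.

\bibitem{St} V. Strassen, The existence of probability measures with given marginals. {\it Ann. Math. Statist.}, 36 (1965), 423--439.

\bibitem{Sun} Y. Sun, The exact law of large numbers via Fubini extension and characterization of insurable risks. {\it J. Econom. Theory}, 126 (2006), 31--69.

\bibitem{WX} G. Wang, L. Xia, Kernel-based heterogeneous mean field games on a continuum type space. arXiv:2610.21423, 2026.

\bibitem{FC} Well-posedness and propagation of chaos for fully coupled graphon-aggregated FBSDEs with common noise and applications. Preprint, arXiv:2612.21350, 2026.

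\bibitem{Y97} J. Yong, Finding adapted solutions of forward-backward stochastic differential equations: method of continuation. {\it Probab. Theory Related Fields}, 107 (1997), 537--572.

\bibitem{Y02} J. Yong, A leader-follower stochastic linear quadratic differential game. {\it SIAM J. Control Optim.}, 41 (2002), 1015--1041.

\bibitem{YZ} J. Yong, X. Y. Zhou, {\it Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, New York, 1999.

\end{thebibliography}

\end{document}
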